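# Efficient Independent Component Analysis: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen & Bickel (2003) stated that a one-step estimator of the demixing matrix in independent component analysis (ICA) is asymptotically efficient. We give a short, self-contained proof under their conditions. The sources are centred, with unit absolute median, finite variance and finite Fisher information for location. At most one is Gaussian, and the demixing matrix is interior to the set that fixes order and signs. The statement also needs the efficient information to be invertible, which we show fails exactly when some source density vanishes at both $1$ and $-1$. The efficient score is taken in the corrected form of Chen & Bickel (2006). The proof uses no empirical process theory, U-statistics, local asymptotic normality or general theorem on one-step estimators. Its main step is a change of measure in one source at a time, controlled by Gronwall's inequality.

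**Keywords:** Empirical Characteristic Function, Efficient Score, One-step Estimator, Contiguity, Semiparametric Model

## 1. Introduction

Independent component analysis separates a multivariate signal into independent sources without a model for their distributions. One observes $n$ independent copies of

$$X=AS, \tag{1}$$

where $S=(S_1,\dots,S_m)^T$ has independent components and $A$ is an unknown nonsingular matrix. The aim is to estimate the demixing matrix $W=A^{-1}$. Identifiability rests on a classical fact (Comon 1994), which is the only result about ICA that our proofs quote:

> Let the sources be nondegenerate with finite variances, at most one being Gaussian. If $V$ is nonsingular and $VX$ has independent components, then the rows of $V$ are nonzero multiples of the rows of $W$, in some order.

The asymptotic literature falls into two groups. The first seeks $\sqrt n$-consistency. It includes Samarov & Tsybakov (2004) and the analysis by Chen & Bickel (2005) of the characteristic function method of Eriksson & Koivunen (2003). The second seeks the information bound, whose form goes back to Amari & Cardoso (1997). Chen & Bickel (2006) reach it with a spline iteration under further smoothness and tail conditions. The rank estimators of Ilmonen & Paindaveine (2011) and Hallin & Mehta (2015) reach it at chosen reference densities. Recently, Starck (2025) treated another estimator through the theory of a continuum of moment conditions.

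Our subject is the main result, Theorem 6, of Chen & Bickel (2003), hereafter CB. Their argument obtains a $\sqrt n$-consistent start from uniform laws, expansions along geodesics and U-statistics, and rescales it using Donsker classes. It then invokes the kernel theory and the general sample-splitting theorem of Bickel, Klaassen, Ritov & Wellner (1993, Theorem 7.8.1).

Here we replace all of these by direct arguments. One inequality gives both the consistency and the rate of the start. Chebyshev's inequality handles the scales. For the remaining entries of $W$, a differential inequality lets us exchange the estimated score for a fixed smooth function, to which Taylor's formula applies.

Several ideas are borrowed. Sample splitting, and the use of contiguity to treat residuals as true errors, come from Bickel (1982) and Klaassen (1987). Smoothing a score under contiguity is familiar from rank statistics (Jurečková 1969). Section 2 follows the usual minimum distance pattern (Pollard 1980). The appendices credit the sources of their two lemmas.

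Section 2 treats the initial estimator, Section 3 proves efficiency, and Section 4 concludes. Appendices A and B prove the two lemmas used in Section 3.

Throughout, $V_k$ is the $k$th row of $V$, and $|\cdot|$ is the Euclidean norm. Matrices are regarded as vectors in $R^{m^2}$. The vector $S_{-k}$ is $S$ without its $k$th entry, and $P_n$ denotes a sample average.

## 2. $\sqrt n$-consistency of the initial estimator

Order and signs are fixed by the compact set

$$\Omega=\{V:\ |V_k|=1,\ V_{kk}\ge |V_{jk}| \text{ for } 1\le k\le j\le m\}.$$

Let $V^o$ be $W$ with its rows scaled to unit length. The first two conditions of CB are:

(i) $V^o_{kk}>0$, and $V^o_{kk}>|V^o_{jk}|$ for $j>k$;

(ii) no source is degenerate, and at most one is Gaussian.

Define

$$D_n(V)(t)=P_ne^{it^TVX}-\prod_{k=1}^m P_ne^{it_kV_kX},\qquad t\in R^m,$$

and define $D(V)$ likewise with expectations. Let $\|\cdot\|$ be the $L^2$ norm in $t$ under the standard Gaussian law. The estimator $\hat V$ minimizes $\|D_n(V)\|$ over $\Omega$.

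**Theorem 1 ($\sqrt n$-Consistency)** *If (i) and (ii) hold and $E|S|^2<\infty$, then $\hat V-V^o=O_p(n^{-1/2})$.*

**Proof** Translating $X$ does not change $|D_n|$, so assume $EX=0$.

*Step 1: $V^o$ is the only zero of $D$ in $\Omega$.* If $D(V)=0$, then $VX$ has independent components of positive variance, so $V$ is nonsingular. By identifiability its rows are those of $V^o$ up to order and sign. Condition (i) then forces $V_k=V_k^o$ for $k=1,\dots,m$ in turn.

*Step 2: for some $\kappa>0$, $\|D(V)\|\ge\kappa|V-V^o|$ on $\Omega$.* Otherwise the ratio tends to zero along a sequence, which converges to $V^o$ by Step 1 and compactness. Along a subsequence, $(V-V^o)/|V-V^o|\to\Gamma V^o\neq0$, and each row of $\Gamma V^o$ is orthogonal to the same row of $V^o$. By Fatou's lemma and continuity in $t$, the derivative of $D$ in this direction vanishes for all $t$.

Let $\psi_k$ be the characteristic function of $V_k^oX$, and put $\ell_k=\psi_k'/\psi_k$ near $0$. Since the means are zero, for small $t$ that derivative equals

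$$\prod_l\psi_l(t_l)\ \sum_{j\ne k}\Gamma_{jk}\,t_j\,\ell_k(t_k).$$

Setting all but two coordinates to zero gives

$$\Gamma_{jk}t_j\ell_k(t_k)+\Gamma_{kj}t_k\ell_j(t_j)=0 .$$

Suppose $\Gamma_{jk}\ne0$. Then $\ell_k$ is linear near $0$, so $S_k$ has the moments of a Gaussian law and is Gaussian. As $\ell_k\not\equiv0$, also $\Gamma_{kj}\ne0$, and $S_j$ is Gaussian too. This contradicts (ii). Hence $\Gamma$ is diagonal, and the orthogonality gives $\Gamma=0$, a contradiction.

*Step 3: the rate.* The averages $P_ne^{iu^TX}$ and $P_nXe^{iu^TX}$ are Lipschitz in $u$, with constants $P_n|X|$ and $P_n|X|^2$. By the law of large numbers they therefore converge almost surely, uniformly on bounded sets. The gradient $\nabla_VD_n(V)(t)$ is a polynomial in $t$ and such averages, bounded by a constant times $|t|P_n|X|$. Dominated convergence gives

$$\epsilon_n=\Big\|\sup_{|V|\le\sqrt m}|\nabla_V(D_n-D)(V)|\Big\|\to0\quad\text{a.s.}$$

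By Step 2, the mean value inequality and $\|D_n(\hat V)\|\le\|D_n(V^o)\|$,

$$\kappa|\hat V-V^o|\le\|D(\hat V)\|\le2\|D_n(V^o)\|+\epsilon_n|\hat V-V^o|.$$

Finally, $|D_n(V^o)(t)|$ is at most the sum of the errors of $m+1$ averages of variables of modulus one. Thus $E\|D_n(V^o)\|^2\le(m+1)^2/n$, and the result follows. ■

## 3. Efficiency of the one-step estimate

The other two conditions of CB are, for each $k$:

(iii) $S_k$ has an absolutely continuous density $r_k$, with $\sigma_k^2=ES_k^2<\infty$ and $J_k=\int r_k'^2/r_k<\infty$;

(iv) $ES_k=0$ and $P(|S_k|\le1)=1/2$.

Put $\phi_k=-r_k'/r_k$ where $r_k>0$, and $\phi_k=0$ elsewhere. By Cauchy–Schwarz, $r_k'$ and $sr_k'(s)$ are integrable. Hence $r_k$ is bounded, $E\phi_k(S_k)=0$ and $E\phi_k(S_k)S_k=1$. Let $K(s)=2\cdot1_{\{|s|\le1\}}-1$ and

$$\lambda_k=2E[S_k1_{\{|S_k|\le1\}}],\qquad \tau_k=1-2E[\phi_k(S_k)S_k1_{\{|S_k|\le1\}}]. \tag{2}$$

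Then $\lambda_k=ES_kK(S_k)$, so $\lambda_k^2<\sigma_k^2$. Integration by parts gives $\tau_k=2\{r_k(1)+r_k(-1)\}$.

We first rescale $\hat V$. Let $\tilde W_k$ be $\hat V_k$ divided by the sample median of $|\hat V_kX|$.

**Lemma 2 (Rescaling)** *If (i)–(iv) hold and every $\tau_k>0$, then $\tilde WA-I=O_p(n^{-1/2})$.*

**Proof** Multiplying $\hat V_k$ by $|W_k|$ does not change $\tilde W$. After doing so, $\hat VX=S+\Delta S$ with $\Delta=O_p(n^{-1/2})$. It suffices to show that the sample median of $|S_k+\Delta_kS|$ is $1+O_p(n^{-1/2})$.

Fix $C$ and put $\epsilon=Cn^{-1/2}$. When $|\Delta|\le\epsilon$, the variable $|S_k+\Delta_kS|$ lies between

$$U_\pm=(1\pm\epsilon)|S_k|\pm\epsilon\sum_{j\ne k}|S_j|.$$

The distribution function $H$ of $|S_k|$ is Lipschitz, with $H(1)=1/2$ and $H'(1)=\tau_k/2$. Conditioning on $S_{-k}$ shows that $P(U_\pm\le t)=H(t)+O(\epsilon)$ uniformly on $[0,2]$. So for each $T>0$ and large $n$, both

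$$P(U_+\le1+Tn^{-1/2})-\tfrac12\quad\text{and}\quad\tfrac12-P(U_-\le1-Tn^{-1/2})$$

are at least $(\tau_kT/4-C')n^{-1/2}$, where $C'$ does not depend on $T$. The corresponding sample proportions have variance at most $1/n$. By Chebyshev's inequality, the event that $|\Delta|\le\epsilon$ and the median is farther than $Tn^{-1/2}$ from $1$ has limiting probability $O(T^{-2})$. Let $T\to\infty$ and then $C\to\infty$. ■

The efficient score is $S_e(x)=M(Wx)W^{-T}$, where

$$M_{kj}(s)=-\phi_k(s_k)s_j\quad(j\ne k),\qquad M_{kk}(s)=\beta_k\Big\{K(s_k)-\frac{\lambda_k}{\sigma_k^2}s_k\Big\},\qquad \beta_k=\frac{\tau_k\sigma_k^2}{\sigma_k^2-\lambda_k^2} \tag{3}$$

(Chen & Bickel 2006, (2.4)–(2.8)). Let $I_e$ and $\mathcal I$ be the $m^2\times m^2$ covariance matrices of $S_e(X)$ and $M(S)$. They differ by an invertible change of coordinates, and $I_e^{-1}S_e=(\mathcal I^{-1}M)W$. As in CB, efficiency means asymptotic normality with covariance $I_e^{-1}$.

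To construct the estimator, split the sample into three blocks of size $N=\lfloor n/3\rfloor$.

1. Compute $V=\tilde W$ from the first block, and put $Y=VX$.

2. Let $T_N$ denote averaging over the second, or *training*, block. With $w(t)=e^{-t}/(1+e^{-t})^2$, set
$$\hat g_k(t)=T_N\Big[\frac1b\,w\Big(\frac{t-Y_k}{b}\Big)\Big],\qquad \hat\phi_k(t)=-\frac{\hat g_k'(t)}{\hat g_k(t)}\,1_{\{|t|\le d,\ |\hat g_k'(t)|\le c\hat g_k(t)\}}. \tag{4}$$
Estimate $\sigma_k^2,\lambda_k,\tau_k$ by replacing $E,S,\phi_k$ with $T_N,Y,\hat\phi_k$ in $ES_k^2$ and (2). Substitution in (3) gives $\hat M$. Put $\hat{\mathcal I}=T_N[\hat M(Y)\hat M(Y)^T]$, with $\hat M$ read as a vector.

3. Let $P_N$ denote averaging over the third block, and form the update
$$V+\big(\hat{\mathcal I}^{-1}P_N\hat M(Y)\big)V.$$

The estimate $\hat W^*$ is the mean of the updates from the three cyclic orders of the blocks. CB take $(b,c,d)=(n^{-1/5},n^{1/15},n^{1/5})$. We need only

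$$b\to0,\quad c\to\infty,\quad d\to\infty,\quad bc\to0,\quad d/(Nb^3)\to0. \tag{5}$$

**Theorem 3 (Efficiency)** *Assume (i)–(iv). Then $I_e$ is invertible if and only if $r_k(1)+r_k(-1)>0$ for every $k$. In that case, for any constants satisfying (5),*

$$\hat W^*=W+P_n\,I_e^{-1}S_e(X)+o_p(n^{-1/2}),$$

*and so $\sqrt n(\hat W^*-W)$ converges in law to $\mathcal N(0,I_e^{-1})$.*

**Proof** By independence and the moment identities above, $\mathcal I$ acts on a matrix $\Gamma$ by

$$(\mathcal I\Gamma)_{kj}=J_k\sigma_j^2\Gamma_{kj}+\Gamma_{jk}\quad(j\ne k),\qquad(\mathcal I\Gamma)_{kk}=\beta_k\tau_k\Gamma_{kk}. \tag{6}$$

Cauchy–Schwarz gives $J_k\sigma_k^2\ge1$. Equality forces $r_k'(s)=-sr_k(s)/\sigma_k^2$, that is, a Gaussian source. By (ii), each $2\times2$ block in (6) has determinant $J_k\sigma_k^2J_j\sigma_j^2-1>0$. This proves the first assertion. Assume from now on that every $\tau_k>0$.

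*Step 1: reduction.* Replace $V$ by any nonrandom sequence with $VA=I+\Delta$ and $\Delta=O(N^{-1/2})$, so that $Y=S+\Delta S$. We shall prove

$$\hat{\mathcal I}\to_p\mathcal I,\qquad P_N\hat M(Y)=P_NM(S)-\mathcal I\Delta+o_p(N^{-1/2}). \tag{7}$$

Since the sequence is arbitrary, (7) then holds uniformly over $|\Delta|\le CN^{-1/2}$. By Lemma 2 and conditioning on the first block, it holds for $V=\tilde W$. The update multiplied by $A$ is therefore

$$\big(I+\mathcal I^{-1}P_NM(S)-\Delta+o_p(N^{-1/2})\big)(I+\Delta)=I+\mathcal I^{-1}P_NM(S)+o_p(N^{-1/2}).$$

Averaging the three updates gives the theorem.

*Step 2: exchanging $\hat\phi_k$ for a smooth function.* Fix $k$. Take a smooth compactly supported $f$, and put $\delta^2=E(f-\phi_k)^2(S_k)$, which can be made arbitrarily small. Call a quantity $\xi$ *negligible* if, for every $\eta>0$,

$$\limsup_NP(|\xi|>\eta)\to0\quad\text{as }\delta\to0 .$$

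A negligible quantity that does not involve $f$ is $o_p(1)$. With $h=\hat\phi_k-f$, we claim that

$$R=N\big|P_N[h(Y_k)S_{-k}]\big|^2+(P_N+T_N)\big[h(Y_k)^2(1+|S_{-k}|^2)\big]$$

is negligible.

Write $Y_k=a(S_k+N^{-1/2}u^TS_{-k})$, where $a=1+\Delta_{kk}\to1$ and $u$ is bounded. Then $R$ is a function of $2N$ copies of $(Y_k/a,S_{-k})$.

Suppose first that $u=0$. Then $a\hat\phi_k(a\,\cdot)$ is the estimate (4) computed from the true $S_k$, with constants $(b/a,ca,d/a)$. These satisfy (5), so Lemma 5 (Appendix B) gives $Eh(Y_k)^2\to\delta^2$ in either block. The vectors $S_{-k}$ are centred and independent of all the $h(Y_k)$. Hence

$$ER\to C_0\delta^2,\qquad C_0=2+3E|S_{-k}|^2 .$$

For the actual $u$, Markov's inequality and Lemma 4 (Appendix A) now give

$$\limsup_NP(R>\eta)\le e^LC_0\delta^2/\eta+\gamma(L)\qquad\text{for all }L>0,$$

where $\gamma$ does not depend on $f$ and $\gamma(L)\to0$ as $L\to\infty$. Letting $\delta\to0$ and then $L\to\infty$ proves the claim.

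*Step 3: the plug-in estimates.* Let $j\neq k$, and write

$$\hat\phi_k(Y_k)-\phi_k(S_k)=h(Y_k)+\{f(Y_k)-f(S_k)\}+(f-\phi_k)(S_k).$$

Each term on the right, with or without a factor $S_j$, has negligible $L^2(T_N)$ norm. For the first term this is Step 2. For the second it follows from dominated convergence, and for the third from Markov's inequality. Moreover, $|\hat\phi_k(Y_k)(Y_j-S_j)|\le c|\Delta||S|$, and $c|\Delta|\to0$ by (5).

Thus $\hat\phi_k(Y_k)-\phi_k(S_k)$ and $\hat M_{kj}(Y)-M_{kj}(S)$ have $L^2(T_N)$ norm $o_p(1)$. By dominated convergence, so do $Y_k-S_k$, $K(Y_k)-K(S_k)$ and $Y_k1_{\{|Y_k|\le1\}}-S_k1_{\{|S_k|\le1\}}$. Cauchy–Schwarz and the law of large numbers show that $\hat\sigma_k^2,\hat\lambda_k,\hat\tau_k$ are consistent, and then that $\hat{\mathcal I}\to_p\mathcal I$.

*Step 4: off-diagonal entries.* Since $Y_j=S_j+\Delta_jS$,

$$\sqrt N\,|P_N[h(Y_k)Y_j]|\le R^{1/2}\big\{1+\sqrt N|\Delta|(P_N|S|^2)^{1/2}\big\},$$

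which is negligible. So is $\sqrt NP_N[(f-\phi_k)(S_k)S_j]$, whose second moment is $\delta^2\sigma_j^2$.

It remains to expand the smooth function:

$$f(Y_k)Y_j=f(S_k)S_j+f'(S_k)S_j\,\Delta_kS+f(S_k)\,\Delta_jS+\rho .$$

Here $|\rho|\le C_f|\Delta||S|^2\{|\Delta|+\min(1,|\Delta||S|)\}$, so $E|\rho|=o(N^{-1/2})$. By the law of large numbers and $Ef'(S_k)=E(f\phi_k)(S_k)$,

$$P_N[f(Y_k)Y_j]=P_N[f(S_k)S_j]+\sigma_j^2E[(f\phi_k)(S_k)]\,\Delta_{kj}+E[f(S_k)S_k]\,\Delta_{jk}+o_p(N^{-1/2}).$$

The two expectations tend to $J_k$ and $1$ as $\delta\to0$. Therefore

$$\sqrt N\big\{P_N[\hat\phi_k(Y_k)Y_j]-P_N[\phi_k(S_k)S_j]-J_k\sigma_j^2\Delta_{kj}-\Delta_{jk}\big\}$$

is negligible. It does not involve $f$, so it is $o_p(1)$. By (6), this is the $(k,j)$ entry of (7).

*Step 5: diagonal entries.* Write $Y_k=aS_k+Z$, where $Z=\sum_{j\ne k}\Delta_{kj}S_j$ is centred and independent of $S_k$. The distribution function $F$ of $S_k$ has a bounded continuous derivative, so we may differentiate under the expectation:

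$$EK(Y_k)=2E\Big[F\Big(\frac{1-Z}{a}\Big)-F\Big(\frac{-1-Z}{a}\Big)\Big]-1=-\tau_k\Delta_{kk}+o(N^{-1/2}).$$

Since $E\{K(Y_k)-K(S_k)\}^2\to0$, Chebyshev's inequality gives

$$P_NK(Y_k)=P_NK(S_k)-\tau_k\Delta_{kk}+o_p(N^{-1/2}).$$

Also $P_NY_k=P_NS_k+O_p(N^{-1})$. Both averages are $O_p(N^{-1/2})$, so by Step 3 their estimated coefficients in $\hat M_{kk}$ may be replaced by the true ones. With (6), this gives the $(k,k)$ entry of (7). ■

**Remark 1:** (a) CB's Theorem 6 does not list the condition $r_k(1)+r_k(-1)>0$, although their Lemma 8 assumes a positive density at the median. It does not follow from (i)–(iv). For example, take
$$r_k(s)=\tfrac12p(s)+\tfrac14p(s-2)+\tfrac14p(s+2),\qquad p(s)=\tfrac{15}{16}(1-s^2)_+^2 .$$
Without the condition $I_e^{-1}$ does not exist, so Theorem 3 covers every case in which their statement has a meaning.

(b) The formulas printed in CB contain slips. Rows must be divided by the medians rather than multiplied, and the sign and normalization of the score need correcting. Their diagonal coefficients also involve $E\phi_k(S_k)S_k^2$, which need not exist under (iii) and is zero when it does. We have therefore used the score and moment estimates of Chen & Bickel (2006, (2.5)–(2.8) and (2.11)). The proof applies to any other consistent estimates of $\sigma_k^2,\lambda_k,\tau_k$ and $\mathcal I$.

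(c) An argument through local asymptotic normality in all of $W$ needs finite information for scale, $E\phi_k(S_k)^2S_k^2<\infty$, which (iii) does not supply. Our proof does not need it, because the factor $a$ is absorbed into the bandwidth in Step 2.

## 4. Conclusion

Under (i)–(iv) and invertibility of the information, the efficiency of the split-sample estimator follows from the law of large numbers, the central limit theorem and elementary inequalities. The only change of measure required adds a small combination of the other sources to one source. We have not treated the spline iteration without sample splitting, which also lies outside CB's theorem.

## Appendix A

The contiguity expressed by Lemma 4 is classical (Hájek & Šidák 1967). We obtain it without expanding a likelihood ratio, by a differential inequality of the kind used to prove quasi-invariance of measures (see, e.g., Tzvetkov 2015, Section 7).

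**Lemma 4 (Change of measure)** *Assume (iii) and $ES=0$. Fix $k$ and a bounded sequence $u=u_N\in R^{m-1}$. Let $Q_t$ be the law of $2N$ independent copies of $(S_k+tN^{-1/2}u^TS_{-k},\,S_{-k})$. There is a function $\gamma$, with $\gamma(L)\to0$ as $L\to\infty$, such that for all Borel sets $B_N$ and all $L>0$,*

$$\limsup_NQ_1(B_N)\le e^L\limsup_NQ_0(B_N)+\gamma(L).$$

**Proof** Put $z_l=N^{-1/2}u^Ts_{-k}^{(l)}$. The density of $Q_t$ is

$$q_t=\prod_{l=1}^{2N}\Big\{r_k(s_k^{(l)}-tz_l)\prod_{j\ne k}r_j(s_j^{(l)})\Big\}.$$

It is absolutely continuous in $t$, with derivative $q_tZ_t$, where $Z_t=\sum_lz_l\phi_k(s_k^{(l)}-tz_l)$. For every $t$, the law of $Z_t$ under $Q_t$ is that of

$$Z=u^T\xi_N,\qquad\xi_N=N^{-1/2}\sum_{l=1}^{2N}\phi_k(S_k^{(l)})S_{-k}^{(l)}.$$

Let $\pi(t)=Q_t(B_N)$. Since $Z$ is integrable and $1_{B_N}Z_t\le L1_{B_N}+(Z_t-L)_+$, Fubini's theorem gives

$$\pi(t)\le\pi(0)+E(Z-L)_++L\int_0^t\pi(v)\,dv,\qquad0\le t\le1 .$$

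By Gronwall's inequality, $\pi(1)\le e^L\{\pi(0)+E(Z-L)_+\}$.

The vectors $\xi_N$ have bounded second moments and converge in law to a Gaussian vector $\xi$. With $C=\sup_N|u_N|$, it follows that

$$\limsup_NE(Z-L)_+\le E(C|\xi|-L)_+ .$$

Take $\gamma(L)=e^LE(C|\xi|-L)_+$, which tends to zero because $\xi$ has Gaussian tails. ■

## Appendix B

For an independent observation, Lemma 5 is essentially Lemma 6.1 of Bickel (1982), with the logistic kernel as in Schick (1987). The proof below covers the training observations at the same time.

**Lemma 5 (Score estimate)** *Let $r$ be an absolutely continuous density with score $\phi=-r'/r$ and $J=\int\phi^2r<\infty$. Compute $\hat\phi$ by (4) from $N$ independent draws from $r$, with constants satisfying (5). If $U$ is one of these draws, or a further independent draw, then $E\{\hat\phi(U)-\phi(U)\}^2\to0$.*

**Proof** Let $\hat g$ be the kernel estimate from the $N'\in\{N-1,N\}$ draws other than $U$. Since $w'(0)=0$, we have $\hat\phi(U)=\tilde\phi(U)$, where $\tilde\phi$ is given by (4) with $\hat g+\theta$ in place of $\hat g$, and $\theta$ is $w(0)/(N'b)$ or $0$. In both cases $\theta\to0$, the function $\tilde\phi$ is independent of $U$, and

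$$|\tilde\phi|\le c\,1_{[-d,d]},\qquad|\tilde\phi|\,\hat g\le|\hat g'|. \tag{8}$$

Let $w_b=w(\cdot/b)/b$ and $g=E\hat g=r*w_b$. Then $g\to r$ and $g'=r'*w_b\to r'$ in $L^1$, and $g\le\sup r<\infty$. From $|w'|\le w\le1$,

$$\operatorname{var}\hat g\le\frac{g}{N'b},\qquad\operatorname{var}\hat g'\le\frac{g}{N'b^3}.$$

Hence $\tilde\phi\to\phi$ in measure under $P\times r(t)\,dt$.

By (8), $|\tilde\phi|g\le|g'|+|\hat g'-g'|+c|\hat g-g|$. Divide by $\sqrt g$ and integrate over $[-d,d]$. Using $|\tilde\phi|\le c$ to pass from $\sqrt g$ to $\sqrt r$, we obtain

$$\Big(E\int\tilde\phi^2r\Big)^{1/2}\le\Big(\int\frac{g'^2}{g}\Big)^{1/2}+(1+bc)\Big(\frac{2d}{N'b^3}\Big)^{1/2}+c\,\|\sqrt r-\sqrt g\|_2 .$$

The first term is at most $\sqrt J$, because $g'^2/g\le(r'^2/r)*w_b$ by Cauchy–Schwarz. The second tends to zero by (5). For the third, $\|(\sqrt r)'\|_2^2=J/4$ and convexity of $x\mapsto(\sqrt r-\sqrt x)^2$ give

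$$\|\sqrt r-\sqrt g\|_2^2\le\int\|\sqrt r-\sqrt{r(\cdot-bz)}\|_2^2\,w(z)\,dz\le\frac{Jb^2}{4}\int z^2w(z)\,dz,$$

so this term is $O(bc)$.

Thus $\limsup E\int\tilde\phi^2r\le\int\phi^2r$. Fatou's lemma, applied to $2\tilde\phi^2+2\phi^2-(\tilde\phi-\phi)^2\ge0$, gives $E\int(\tilde\phi-\phi)^2r\to0$. ■
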